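\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{a4wide}

\newcommand{\id}{\boldsymbol{I}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Min}{M_{\rm in}}
\newcommand{\Mout}{M_{\rm out}}
\newcommand{\pur}[1]{|#1\rangle\langle #1|}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Indirect cooling of $N$-level quantum systems:\\ the exact limit for a thermal ancilla qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noiseless $N$-level system is coupled to an ancilla qubit that relaxes according to the Bloch equations, with times $T_1,T_2$ and Boltzmann factor $0<r<1$. We determine all the states to which the system can be steered, approximately and from every initial condition, by an arbitrary time-dependent Hamiltonian on the pair. They are the states majorized by the geometric distribution of ratio $q_*$. The number $q_*$ does not depend on $N$ and is given by an explicit minimization in three real variables. The limit of heat-bath algorithmic cooling corresponds to the ratio $r$. We prove that $q_*=r$ if and only if $T_2\leq\frac43T_1$, at every temperature; above this threshold that limit is beaten. For $T_2=2T_1$, the gain in inverse temperature tends to $\sqrt{3/2}$ as $r\to1$. For $T_2>2(\sqrt3-1)T_1$, the limit is beaten even by the steady state of a constant Hamiltonian.
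\end{abstract}

\section{Introduction}

A quantum system can be driven to a prescribed state, without measurements, by coupling it to a dissipative ancilla. Chittaro \cite{Chi26} studies this scheme for an $N$-level system and an ancilla qubit whose noise is given and cannot be redesigned. A pure target can then be globally stabilized only if the noise operators are simultaneously triangularizable (see \cite{Chi26} and, for general systems, \cite{MEDS}). This condition fails for a qubit in a bath of positive temperature. For such an ancilla one wants to know how close the system can get to a pure target and, more generally, which states remain within reach.

The answer is known when the ancilla is fully rethermalized between unitary operations. This is the setting of heat-bath algorithmic cooling \cite{SMW,RM,RBL}. If $r$ is the Boltzmann factor of the ancilla, the coldest state has eigenvalues proportional to $1,r,\ldots,r^{N-1}$, and it majorizes every state that can be reached from the maximally mixed one \cite{Cli}. Schemes that beat this limit use other dissipative resources: correlated relaxation of several qubits \cite{SR}, non-Markovian thermalization \cite{ALP}, damping of the register itself \cite{FSR}, or refrigerators supplied with coherence \cite{Sol}.

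Less is known for a fixed Markovian dissipator combined with unrestricted coherent control. Bergholm, Wilhelm and Schulte-Herbr\"uggen \cite{BWS} show that every state is approximately reachable at zero temperature. At positive temperature they report numerical evidence of going beyond algorithmic cooling. Dirr, vom Ende and Schulte-Herbr\"uggen \cite{DES} prove majorization bounds at positive temperature for a related model in which the controls only permute populations. Malvetti et al.\ \cite{MEDS} reduce the general problem to a control system for the eigenvalues and characterize the systems that can be cooled to a pure state. To our knowledge, the exact limit for a thermal ancilla has not been determined, even for $N=2$.

Here we determine it for every $N$, every temperature and all relaxation times $T_1,T_2$ of the ancilla. The system is noiseless and the Hamiltonian of the pair is arbitrary. The attainable states turn out to be those majorized by a geometric distribution, whose ratio $q_*$ is computed from a two-qubit problem. Moreover,
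\[
q_*=r\quad\text{if } T_2\leq\tfrac43T_1,\qquad\qquad q_*<r\quad\text{if }\tfrac43T_1<T_2\leq2T_1 .
\]
In the first regime the algorithmic cooling limit thus holds against every open-loop control. In the second, the ordinary relaxation of a single qubit is enough to beat it.

The reduction to eigenvalues, and the idea of testing a majorization bound at its extreme points, come from \cite{MEDS,DES}. The main new ingredient is a matrix inequality (Proposition~\ref{prop:even}). It bounds the probability flux into any subspace of even dimension, however entangled, by a flux in a system of two qubits.

The paper is organized as follows. Section~\ref{sec:problem} states the problem, and Section~\ref{sec:flux} introduces the fluxes and the ratio $q_*$. Sections~\ref{sec:nec} and~\ref{sec:suff} characterize the attainable states. Section~\ref{sec:ratio} proves the threshold and treats the case $T_2=2T_1$. Section~\ref{sec:static} is devoted to constant Hamiltonians, and Section~\ref{sec:ex} to examples.

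\section{Statement of the problem}\label{sec:problem}

Let $N\geq2$. The state $\brho$ of the ancilla {\bf A} and of the system {\bf S} is a density matrix on $\C^2\otimes\C^N$. It obeys the GKSL equation
\begin{equation}\label{eq:GKSL}
\dot\brho=-i[H(t),\brho]+\D(\brho),\qquad
\D(\brho)=\sum_{k=1}^3\Big(L_k\brho L_k^\dagger-\tfrac12\{L_k^\dagger L_k,\brho\}\Big).
\end{equation}
Set $\sigma_+=|0\rangle\langle1|$, $\sigma_-=\sigma_+^\dagger$, $\Pi_0=\pur0$ and $\Pi_1=\pur1$. The following hypotheses hold throughout the paper.
\begin{itemize}
\item[(D)] $L_k=\ell_k\otimes\id_N$, with $\ell_1=\sigma_+$, $\ell_2=\sqrt r\,\sigma_-$ and $\ell_3=\sqrt\delta\,\Pi_0$, where $0<r<1$ and $\delta\geq0$ are fixed.
\item[(H)] $H(t)$ is a locally integrable Hermitian matrix on $\C^2\otimes\C^N$, which can be chosen freely.
\end{itemize}
Up to the unit of time, (D) describes the Bloch equations at positive temperature, with
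\[
\frac1{T_1}=1+r,\qquad\frac1{T_2}=\frac{1+r+\delta}2 .
\]
The equilibrium of the ancilla is $\gamma=\diag(1,r)/(1+r)$, and its polarization is $\mu=(1-r)/(1+r)$.

\begin{definition}
A density matrix $\rho_*$ on $\C^N$ is {\bf attainable} if for every $\epsilon>0$ there exist $H(\cdot)$ and $T>0$ such that all solutions of \eqref{eq:GKSL} satisfy $\|\tr_A\brho(t)-\rho_*\|_1\leq\epsilon$ for all $t\geq T$.
\end{definition}

\noindent{\bf (P)} {\it Which states are attainable? In particular, what is the highest fidelity of an attainable state with a given pure target?}

\begin{remark}
In \cite{Chi26} the Hamiltonian of {\bf S} is prescribed, the coupling is constant and the controls act on {\bf A} only. Our upper bounds apply to that architecture as a special case. Our constructions use the freedom granted by (H).
\end{remark}

\subsection{Notations}

We write $\rho\prec\rho'$ if the spectrum of $\rho$ is majorized by that of $\rho'$. Equivalently, $\rho$ lies in the convex hull of the unitary orbit of $\rho'$. For $0<q<1$ we set
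\[
\tau_q=\frac{1-q}{1-q^N}\diag(1,q,\ldots,q^{N-1}),\qquad f_N(q)=\frac{1-q}{1-q^N}.
\]
The Pauli matrices are $\sigma_1,\sigma_2,\sigma_3$. The eigenvalues of a Hermitian $2\times2$ matrix $M$ are $\lambda_-(M)\leq\lambda_+(M)$. For an orthogonal projector $P$ we put $P^\perp=\id-P$, and for a unit vector $\xi$ we put
\[
M[\xi]=\tr M-\langle\xi|M|\xi\rangle .
\]
If $M$ is $2\times2$ and $a\in[0,1]$, then $M[a]$ stands for $M[\xi]$ with $\xi=(\sqrt a,\sqrt{1-a})$.

We use the following classical facts \cite{Bha,MOA}. If $A,A'$ are Hermitian of size $n$, with eigenvalues $a_i,a_i'$ in non-increasing order, then
\begin{equation}\label{eq:trace}
\sum_ia_ia'_{n+1-i}\leq\tr AA'\leq\sum_ia_ia_i'.
\end{equation}
Equality on the right requires a common eigenbasis in which both spectra are non-increasing. If $\rho\prec\rho'$, the spectrum of $\rho$ is the diagonal of a unitary conjugate of $\rho'$ (Horn's theorem). Finally, if a unitary matrix is split into four square blocks of equal size, its two diagonal blocks have the same singular values.

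\section{Flux representation}\label{sec:flux}

To an orthonormal basis $\Psi=(\psi_1,\ldots,\psi_{2N})$ we attach the Markov chain whose rate from $j$ to $i$ is $J_{ij}=\sum_k|\langle\psi_i|L_k|\psi_j\rangle|^2$, as in \cite{MEDS}. If $\brho=\sum_ip_i\pur{\psi_i}$, then
\begin{equation}\label{eq:chain}
\langle\psi_i|\D(\brho)|\psi_i\rangle=\sum_j(J_{ij}p_j-J_{ji}p_i).
\end{equation}
If $P$ projects onto the span of some of the $\psi_i$, the net flux into its range is
\begin{equation}\label{eq:flux}
\tr P\D(\brho)=\tr\brho\Min-\tr\brho\Mout ,
\end{equation}
where
\[
\Min=\sum_kP^\perp L_k^\dagger PL_kP^\perp,\qquad\Mout=\sum_kPL_k^\dagger P^\perp L_kP .
\]
We regard $\Min$ as an operator on $\ran P^\perp$ and $\Mout$ as an operator on $\ran P$. Let $u,w,z$ be the squared Frobenius norms of $P\sigma_+P^\perp$, $P^\perp\sigma_+P$ and $P^\perp\Pi_0P$ (factors $\otimes\,\id_N$ are understood). Then
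\begin{equation}\label{eq:traces}
\tr\Min=u+rw+\delta z,\qquad\tr\Mout=ru+w+\delta z\geq r\tr\Min .
\end{equation}

\begin{lem}\label{lem:CS}
Let $P$ be a projector of rank $n$ on $\C^2\otimes\C^n$. There exist a unitary $W$ and a matrix $K=\diag(x_1,\ldots,x_n)$, with $1\geq x_1\geq\dots\geq x_n\geq0$, such that, in suitable orthonormal bases,
\begin{equation}\label{eq:normal}
\Mout=rBB^\dagger+C^\dagger C+\delta(K-K^2),\qquad\Min=B^\dagger B+rCC^\dagger+\delta(K-K^2),
\end{equation}
where $B=K^{1/2}WK^{1/2}$ and $C=(\id-K)^{1/2}W(\id-K)^{1/2}$. Every such pair $(K,W)$ occurs. Moreover $u=\tr BB^\dagger$, $w=\tr C^\dagger C$, $z=\tr(K-K^2)$ and
\begin{equation}\label{eq:uw}
u-w=2\tr K-n .
\end{equation}
\end{lem}

\begin{proof}
Apply the polar decomposition to the two blocks of an isometry onto $\ran P$. After a change of basis in $\C^n$, this gives unitaries $V_0,V_1$ such that
\begin{align*}
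\xi&\mapsto|0\rangle\otimes V_0K^{1/2}\xi+|1\rangle\otimes V_1(\id-K)^{1/2}\xi,\\
\eta&\mapsto-|0\rangle\otimes V_0(\id-K)^{1/2}\eta+|1\rangle\otimes V_1K^{1/2}\eta
\end{align*}
are isometries onto $\ran P$ and $\ran P^\perp$. Conversely, any $K,V_0,V_1$ define such a projector. Put $W=V_0^\dagger V_1$. In these coordinates $P\sigma_+P^\perp=B$, $P^\perp\sigma_+P=-C$ and $P^\perp\Pi_0P=-(K-K^2)^{1/2}$. The formulas follow.
\end{proof}

\subsection{The two-qubit problem}

Take $n=2$ and $K=\diag(x,y)$, with $1\geq x\geq y\geq0$. Let $W=\left(\begin{smallmatrix}\cos\varphi&-\sin\varphi\\ \sin\varphi&\cos\varphi\end{smallmatrix}\right)$ with $\varphi\in[0,\pi/2]$, and put $d=x-y$. The matrices $BB^\dagger$, $C^\dagger C$ and $K-K^2$ become
\begin{align*}
X&=\begin{pmatrix}x(y+d\cos^2\varphi)&d\sqrt{xy}\,\sin\varphi\cos\varphi\\ d\sqrt{xy}\,\sin\varphi\cos\varphi&y(y+d\sin^2\varphi)\end{pmatrix},\\
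Y&=\begin{pmatrix}(1-x)(1-x+d\sin^2\varphi)&d\sqrt{(1-x)(1-y)}\,\sin\varphi\cos\varphi\\ d\sqrt{(1-x)(1-y)}\,\sin\varphi\cos\varphi&(1-y)(1-x+d\cos^2\varphi)\end{pmatrix},\\
Z&=\diag\big(x(1-x),\,y(1-y)\big).
\end{align*}
We have $\tr X=2xy+d^2\cos^2\varphi$ and $\tr Y=2(1-x)(1-y)+d^2\cos^2\varphi$. Also, $B^\dagger B=\sigma_3X\sigma_3$ and $CC^\dagger=\sigma_3Y\sigma_3$. Hence $\Mout$ and $\Min$ are unitarily equivalent to
\[
\Mout^0=rX+Y+\delta Z,\qquad\Min^0=X+rY+\delta Z .
\]
Each of these two matrices vanishes only if the other does.

\begin{definition}
The {\bf critical ratio} of the ancilla is
\begin{equation}\label{eq:qstar}
q_*=\inf_{x,y,\varphi}\ \frac{\lambda_-(\Mout^0)+r\lambda_+(\Mout^0)}{\lambda_+(\Min^0)+r\lambda_-(\Min^0)},
\end{equation}
where the infimum is taken over the parameters for which $\Min^0\neq0$.
\end{definition}

The choice $x=y=1$ gives the value $r$. The numerator is at least $r\tr\Mout^0$ and the denominator is at most $\tr\Min^0$. By \eqref{eq:traces}, we conclude that
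\begin{equation}\label{eq:range}
r^2\leq q_*\leq r .
\end{equation}

\section{Attainable states in any dimension: necessary conditions}\label{sec:nec}

\subsection{Reduction to two qubits}

Let $K,W$ be as in Lemma~\ref{lem:CS}, with $n=2m$ even and $0<K<\id$. Let $Q$ be the projector onto the first $m$ coordinates. We compare $(K,W)$ with the two-qubit configuration built on the two \emph{median} eigenvalues of $K$:
\[
x=x_m,\qquad y=x_{m+1},\qquad\cos\varphi=\|QWQ\|=\|Q^\perp WQ^\perp\| ,
\]
where $\|\cdot\|$ is the operator norm. Let $X,Y,Z$ be the corresponding matrices, and put $b=\sum_{i>m+1}x_i$. These data do not change when $W$ is replaced by $W^\dagger$. The next two lemmas therefore also hold with $B^\dagger B$ and $CC^\dagger$ in place of $BB^\dagger$ and $C^\dagger C$.

\begin{lem}\label{lem:core}
We have $w\geq\tr Y$, $z\geq\tr Z$ and $u-w\leq\tr X-\tr Y+2b$. Moreover, for every unit vector $\xi\in\C^n$ there exists $a\in[0,1]$ such that
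\begin{equation}\label{eq:core}
(BB^\dagger)[\xi]\geq X[a]+(x+y)b,\qquad(C^\dagger C)[\xi]\geq Y[a],\qquad(K-K^2)[\xi]\geq Z[a].
\end{equation}
\end{lem}

\begin{proof}
The bound on $z$ is immediate. The bound on $u-w$ follows from \eqref{eq:uw}, because $\tr K\leq m-1+x+y+b$ and $\tr X-\tr Y=2(x+y-1)$.

Let $R$ project onto the last $m+1$ coordinates, so that $\id-K\geq dQ^\perp+(1-x)R$. The product of two projectors of ranks $j$ and $k$ has trace at least $j+k-n$. Hence
\[
w=\tr\big((\id-K)W^\dagger(\id-K)W\big)\geq d^2\cos^2\varphi+2d(1-x)+2(1-x)^2=\tr Y .
\]
We prove \eqref{eq:core} in four steps.

\smallskip\noindent{\it Step 1: truncating $K$.}
Let $\widehat K=\diag(\min(x_i,x))$ and $\Gamma=\widehat K^{1/2}K^{-1/2}$. Put $\hat\xi=\Gamma\xi/|\Gamma\xi|$ and $a_1=|Q\hat\xi|^2$. The matrix $\Gamma$ is a diagonal contraction that fixes the coordinates $i\geq m$. Thus $|\hat\xi_i|\geq|\xi_i|$ for these $i$, and
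\begin{equation}\label{eq:a1}
|\xi_m|^2\leq a_1\leq|Q\xi|^2 .
\end{equation}
Let $W_j$ be the columns of $W$, and set $S=\widehat K^{1/2}(\id-\pur{\hat\xi})\widehat K^{1/2}$. Since $\Gamma$ does not increase distances,
\[
(BB^\dagger)[\xi]=\sum_jx_j\dist(K^{1/2}W_j,\C\xi)^2\geq\sum_jx_j\dist(\widehat K^{1/2}W_j,\C\hat\xi)^2\geq\tr(SW\widehat KW^\dagger).
\]
Write $\widehat K=dQ+y\id-\Delta$, where $\Delta\geq0$ and $\tr\Delta=(m-1)y-b$. We have $0\leq S\leq x\id$, and
\[
\tr S=\tr\widehat K-\langle\hat\xi|\widehat K|\hat\xi\rangle\geq(m-1)x+x(1-a_1)+ya_1+b .
\]
Bounding $\tr(SW\Delta W^\dagger)$ by $x\tr\Delta$, we obtain
\begin{equation}\label{eq:step1}
(BB^\dagger)[\xi]\geq d\tr(SWQW^\dagger)+y\big(x(1-a_1)+ya_1\big)+(x+y)b .
\end{equation}

\smallskip\noindent{\it Step 2: the remaining trace.}
Put $g=\sqrt{x(1-a_1)}\cos\varphi-\sqrt{ya_1}\sin\varphi$. We claim that $\tr(SWQW^\dagger)\geq g^2$.

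Let $v$ be a unit vector in the $m$-dimensional space $\ran WQ$. Then $|Qv|\leq\cos\varphi$ and $|Q^\perp v|\geq\sin\varphi$. Set $s=|Q\widehat K^{1/2}v|=\sqrt x\,|Qv|$ and $t=|Q^\perp\widehat K^{1/2}v|\leq\sqrt y\,|Q^\perp v|$. By the Cauchy--Schwarz inequality in $\ran Q$ and in $\ran Q^\perp$,
\[
\tr(SWQW^\dagger)\geq\langle v|S|v\rangle\geq s^2+t^2-\big(s\sqrt{a_1}+t\sqrt{1-a_1}\big)^2=\big(s\sqrt{1-a_1}-t\sqrt{a_1}\big)^2 .
\]
If $g\geq0$, choose $v$ with $|Qv|=\cos\varphi$. Then $s\sqrt{1-a_1}-t\sqrt{a_1}\geq g$. If $g<0$, choose $v$ whose last $m-1$ coordinates vanish. Then $t=\sqrt y\,|Q^\perp v|$, and so $s\sqrt{1-a_1}-t\sqrt{a_1}\leq g$. This proves the claim.

Since $X[a_1]=dg^2+y(x(1-a_1)+ya_1)$, inequality \eqref{eq:step1} gives
\[
(BB^\dagger)[\xi]\geq X[a_1]+(x+y)b .
\]

\smallskip\noindent{\it Step 3: symmetry.}
Apply Steps 1 and 2 to $(\id-K,W^\dagger)$, with the order of the coordinates reversed. This replaces $BB^\dagger$ by $C^\dagger C$ and $(x,y)$ by $(1-y,1-x)$, and it leaves $\varphi$ unchanged. It therefore replaces $X[a]$ by $Y[1-a]$. We obtain $a_2$ such that
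\begin{equation}\label{eq:a2}
|Q\xi|^2\leq a_2\leq1-|\xi_{m+1}|^2,\qquad(C^\dagger C)[\xi]\geq Y[a_2].
\end{equation}

\smallskip\noindent{\it Step 4: a common value of $a$.}
By \eqref{eq:a1} and \eqref{eq:a2}, $a_1\leq a_2$. Let $a$ be the point of $[a_1,a_2]$ closest to $1/2$. For a real symmetric matrix $M$,
\[
M[a]=(1-a)M_{11}+aM_{22}-2\sqrt{a(1-a)}\,M_{12}.
\]
We have $X_{12},Y_{12}\geq0$, $X_{11}-X_{22}=d(x+y)\cos^2\varphi\geq0$ and $Y_{22}-Y_{11}=d(2-x-y)\cos^2\varphi\geq0$. Thus $X[\cdot]$ is non-increasing on $[0,1/2]$ and $Y[\cdot]$ is non-decreasing on $[1/2,1]$. It follows that $X[a]\leq X[a_1]$ and $Y[a]\leq Y[a_2]$. Finally, $|\xi_m|^2\leq a\leq1-|\xi_{m+1}|^2$, so
\[
(K-K^2)[\xi]\geq(1-|\xi_m|^2)Z_{11}+(1-|\xi_{m+1}|^2)Z_{22}\geq Z[a].\qedhere
\]
\end{proof}

\begin{lem}\label{lem:crude}
If $x+y\leq1$, then $(BB^\dagger)[\xi]\geq(u-w)/2$ for every unit vector $\xi$.
\end{lem}

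\begin{proof}
We have $(BB^\dagger)[\xi]=\tr(K'WKW^\dagger)$, with $K'=K-K^{1/2}\pur\xi K^{1/2}\geq0$. By interlacing, the $i$-th largest eigenvalue of $K'$ is at least $x_{i+1}$ for $i<n$. By \eqref{eq:trace}, $(BB^\dagger)[\xi]\geq\sum_{i=2}^nx_ix_{n+2-i}$. Together with \eqref{eq:uw}, this gives
\[
(BB^\dagger)[\xi]-\frac{u-w}2\geq(1-x_1)-y(1-y)+\sum_{i=2}^m\big(x_ix_{n+2-i}+(1-x_i)(1-x_{n+2-i})\big).
\]
The only negative term is $-y(1-y)\geq-y$. If $m=1$, then $1-x_1=1-x\geq y$. If $m\geq2$, the summand $i=m$ is a convex combination of $x$ and $1-x$, and both are at least $y$.
\end{proof}

\begin{proposition}\label{prop:even}
Let $P$ be a projector of even rank on $\C^2\otimes\C^N$, and let $\xi\in\ran P$ and $\eta\in\ran P^\perp$ be unit vectors. Then
\[
F:=q_*\big(r\tr\Min+(1-r)\langle\eta|\Min|\eta\rangle\big)-\big(\tr\Mout-(1-r)\langle\xi|\Mout|\xi\rangle\big)\leq0 .
\]
\end{proposition}

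\begin{proof}
We may add levels to {\bf S} and extend $P$ on each of them by $0$ or by $\id_2$. This extends $\Min$ and $\Mout$ by zero and does not change $F$. If $P$ has rank $2j$, we reach in this way the situation of Lemma~\ref{lem:CS}, with $n=\max(2j,2N-2j)$ even. Since $F$ is continuous in $K$, we may assume that $0<K<\id$.

Write $q=q_*$. By \eqref{eq:traces},
\begin{equation}\label{eq:F}
F=(q-r^2)(u-w)-(r-q)\big((1+r)w+\delta z\big)-(1-r)\big(\Mout[\xi]+q\Min[\eta]\big).
\end{equation}
By \eqref{eq:range}, the coefficients $q-r^2$ and $r-q$ are non-negative, and
\begin{equation}\label{eq:budget}
(1-r)(r+q)-2(q-r^2)=(1+r)(r-q)\geq0 .
\end{equation}

Suppose that $x+y\leq1$. If $u\leq w$, no term of \eqref{eq:F} is positive. Otherwise, \eqref{eq:normal} and Lemma~\ref{lem:crude} give $\Mout[\xi]+q\Min[\eta]\geq(r+q)(u-w)/2$, and $F\leq0$ by \eqref{eq:budget}.

Suppose that $x+y>1$. Lemma~\ref{lem:core} provides $a,a'\in[0,1]$ with
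\[
\Mout[\xi]\geq\Mout^0[a]+rb,\qquad\Min[\eta]\geq\Min^0[a']+b .
\]
Let $F^0$ be the expression \eqref{eq:F} evaluated at $\tr X$, $\tr Y$, $\tr Z$, $\Mout^0[a]$ and $\Min^0[a']$. The other bounds of Lemma~\ref{lem:core}, and \eqref{eq:budget}, yield
\[
F\leq F^0+b\big(2(q-r^2)-(1-r)(r+q)\big)\leq F^0 .
\]
Finally, writing $F^0$ in the form used to define $F$, we see that
\[
F^0\leq q\big(\lambda_+(\Min^0)+r\lambda_-(\Min^0)\big)-\big(\lambda_-(\Mout^0)+r\lambda_+(\Mout^0)\big).
\]
The right-hand side is non-positive by \eqref{eq:qstar}.
\end{proof}

\subsection{An invariant set}

\begin{theorem}\label{thm:inv}
Assume (D)-(H). If a solution of \eqref{eq:GKSL} satisfies $\brho(0)\prec\gamma\otimes\tau_{q_*}$, then
\[
\brho(t)\prec\gamma\otimes\tau_{q_*}\qquad\text{and}\qquad\tr_A\brho(t)\prec\tau_{q_*}\qquad\forall t\geq0 .
\]
\end{theorem}

\begin{proof}
Write $q=q_*$. Since $q\leq r$, the eigenvalues $p_1\geq\dots\geq p_{2N}$ of $\gamma\otimes\tau_q$ are proportional to $1,r,q,qr,q^2,q^2r,\ldots$ Take any orthonormal basis $(\psi_i)$, set $\omega=\sum_ip_i\pur{\psi_i}$, and let $P_k$ project onto the span of $\psi_1,\ldots,\psi_k$. We claim that
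\begin{equation}\label{eq:cuts}
\tr P_k\D(\omega)\leq0,\qquad1\leq k<2N .
\end{equation}
If $k$ is odd, then $p_{k+1}=rp_k$. By \eqref{eq:flux} and \eqref{eq:traces}, the flux is at most $p_k(r\tr\Min-\tr\Mout)\leq0$. If $k$ is even, then $(p_{k-1},p_k,p_{k+1},p_{k+2})=p_{k-1}(1,r,q,qr)$. Hence
\[
P_k\omega P_k\geq p_{k-1}\big(P_k-(1-r)\pur{\psi_k}\big),\qquad
P_k^\perp\omega P_k^\perp\leq qp_{k-1}\big(rP_k^\perp+(1-r)\pur{\psi_{k+1}}\big),
\]
and \eqref{eq:cuts} follows from \eqref{eq:flux} and Proposition~\ref{prop:even}.

Let $\mathcal K$ be the convex hull of the unitary orbit of $\gamma\otimes\tau_q$. Let $\pi$ be the point of $\mathcal K$ nearest to $\brho(t)$ in Frobenius norm, and put $A=\brho(t)-\pi$. Then $\pi$ maximizes $\tr(A\,\cdot)$ on $\mathcal K$, so it is a convex combination of maximizers $\omega$ that lie on the orbit. Each such $\omega$ shares with $A$ an eigenbasis in which both spectra are non-increasing. Thus $A$ commutes with $\omega$ and, up to a multiple of $\id$, it is a non-negative combination of the projectors $P_k$ of that basis. By \eqref{eq:cuts}, we get $\tr A\D(\pi)\leq0$ and $[A,\brho(t)]=0$. Consequently, for almost every $t$,
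\[
\frac d{dt}\dist(\brho(t),\mathcal K)^2=2\tr A\dot\brho=2\tr A\D(\pi)+2\tr A\D(A)\leq2\|\D\|\dist(\brho(t),\mathcal K)^2 .
\]
By Gronwall's lemma, $\mathcal K$ is invariant.

If $E$ is a projector of rank $j$ on $\C^N$ and $\brho\in\mathcal K$, then $\tr\big((\id_2\otimes E)\brho\big)\leq p_1+\dots+p_{2j}$. This is the sum of the $j$ largest eigenvalues of $\tau_q$, so $\tr_A\brho\prec\tau_q$.
\end{proof}

\section{Attainable states in any dimension: sufficient conditions}\label{sec:suff}

We can now solve Problem (P).

\begin{theorem}\label{thm:main}
Assume (D)-(H). For every $N\geq2$, a state $\rho_*$ is attainable if and only if $\rho_*\prec\tau_{q_*}$. In particular, the highest fidelity of an attainable state with any given pure target is
\[
f_N(q_*)=\frac{1-q_*}{1-q_*^N}.
\]
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:inv}, applied to the maximally mixed initial state.

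For sufficiency, let $\mathcal G$ be the closed semigroup generated by the unitary conjugations and the maps $e^{t\D}$, $t\geq0$. A unitary conjugation is a limit of short, strong pulses. Every element of $\mathcal G$ is therefore a limit of propagators of \eqref{eq:GKSL}. When $H=0$, the state $\tr_A\brho$ is constant. It is thus enough to show that $\mathcal G$ contains the map that sends every state to $\gamma\otimes\rho_*$.

By the Lie--Trotter formula, $e^{\mathcal L}\in\mathcal G$ for every $\mathcal L$ in the closed convex cone generated by the unitary conjugates of $\D$. Let
\[
\Psi_0=\big(|0,1\rangle,|1,1\rangle,|0,2\rangle,|1,2\rangle,\ldots,|0,N\rangle,|1,N\rangle\big)
\]
be the product basis. Given an orthonormal basis $\Psi$, conjugate $\D$ by the unitary that maps $\Psi$ to $\Psi_0$, and average the result over conjugation by diagonal unitaries. This gives an element $\D_\Psi$ of the cone. On diagonal matrices, $\D_\Psi$ acts as the Markov chain \eqref{eq:chain} of $\Psi$. It multiplies the matrix unit in position $(i,j)$, $i\neq j$, by a scalar of real part at most $-\frac12\sum_{l\neq i}J_{li}$.

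Fix $x,y,\varphi$ with $\Min^0\neq0$, and let $q$ be the corresponding quotient in \eqref{eq:qstar}. For $1\leq j<N$, consider the rank-two projector with these parameters on $\C^2\otimes{\rm span}\{|j\rangle,|j+1\rangle\}$. Define $\Psi_j$ by replacing the vectors of $\Psi_0$ in positions $2j-1,\ldots,2j+2$ with orthonormal eigenvectors for
\[
\lambda_-(\Mout),\quad\lambda_+(\Mout),\quad\lambda_+(\Min),\quad\lambda_-(\Min),
\]
in this order. Set $\mathcal L_\epsilon=\D_{\Psi_0}+\epsilon\sum_{j=1}^{N-1}\D_{\Psi_j}$.

For $\epsilon>0$, this generator damps all off-diagonal entries, and its Markov chain is irreducible. Hence $e^{t\mathcal L_\epsilon}$ converges, as $t\to\infty$, to the map that sends every state to the stationary law $p^\epsilon$. Only $\D_{\Psi_j}$ connects the first $2j$ positions with the others, so stationarity gives
\[
\lambda_+(\Min^0)\,p^\epsilon_{2j+1}+\lambda_-(\Min^0)\,p^\epsilon_{2j+2}=\lambda_-(\Mout^0)\,p^\epsilon_{2j-1}+\lambda_+(\Mout^0)\,p^\epsilon_{2j}.
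\]
A limit point $p$ of $p^\epsilon$ as $\epsilon\to0$ is stationary for $\D_{\Psi_0}$, that is, $p_{2j}=rp_{2j-1}$ for all $j$. The last equation then gives $p_{2j+1}=qp_{2j-1}$. Hence $\mathcal G$ contains the constant map with value $\gamma\otimes\tau_q$. Letting $q\to q_*$, it contains the one with value $\gamma\otimes\tau_{q_*}$.

Let now $\rho_*\prec\tau_{q_*}$. By Horn's theorem, there is a unitary $V$ such that the diagonal of $V\tau_{q_*}V^\dagger$ is the spectrum of $\rho_*$. After preparing $\gamma\otimes\tau_{q_*}$, apply $\id_2\otimes V$ and then $\lim_{t\to\infty}e^{t\D_{\Psi_0}}$, which erases the off-diagonal entries. A last unitary on {\bf S} produces $\gamma\otimes\rho_*$.
\end{proof}

\begin{remark}
The protocol consists of unitary pulses separated by free relaxation, as in algorithmic cooling. The only additional freedom is that the relaxation is interrupted before it is complete.
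\end{remark}

\section{The critical ratio}\label{sec:ratio}

For a real symmetric $2\times2$ matrix set $v(M)=(M_{11}-M_{22},2M_{12})$. Then $|v(M)|=\lambda_+(M)-\lambda_-(M)$, which is at most $\tr M$ if $M\geq0$. The quotient in \eqref{eq:qstar} equals
\begin{equation}\label{eq:quot}
\frac{\tr\Mout^0-\mu\,|v(\Mout^0)|}{\tr\Min^0+\mu\,|v(\Min^0)|}.
\end{equation}
With $h=x+y-1=xy-(1-x)(1-y)$, we have
\begin{equation}\label{eq:vectors}
\begin{gathered}
v(X)=d\big((1+h)\cos^2\varphi,\ \sqrt{xy}\,\sin2\varphi\big),\qquad v(Z)=d\,(-h,0),\\
v(Y)=d\big(-(1-h)\cos^2\varphi,\ \sqrt{(1-x)(1-y)}\,\sin2\varphi\big).
\end{gathered}
\end{equation}
We also need a limiting family. For $\alpha,\beta,\zeta\geq0$, take $x=1-\epsilon^2\beta^2$, $y=\epsilon^2\alpha^2$ and $\cos\varphi=\epsilon\zeta$. As $\epsilon\to0$, the triple $\epsilon^{-2}(X,Y,Z)$ tends to
\begin{equation}\label{eq:limit}
X_0=\begin{pmatrix}\alpha^2+\zeta^2&\alpha\zeta\\ \alpha\zeta&\alpha^2\end{pmatrix},\qquad
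Y_0=\begin{pmatrix}\beta^2&\beta\zeta\\ \beta\zeta&\beta^2+\zeta^2\end{pmatrix},\qquad
Z_0=\begin{pmatrix}\beta^2&0\\0&\alpha^2\end{pmatrix}.
\end{equation}
Since \eqref{eq:quot} is invariant under scaling, its value on any non-zero triple \eqref{eq:limit} is an upper bound for $q_*$.

\subsection{The threshold}

\begin{theorem}\label{thm:threshold}
For every $0<r<1$, we have $q_*=r$ if $T_2\leq\frac43T_1$, and $q_*<r$ otherwise.
\end{theorem}

\begin{proof}
The condition $T_2\leq\frac43T_1$ reads $\delta\geq(1+r)/2$. Write $w=\tr Y$ and $z=\tr Z$. The quotient \eqref{eq:quot} is at least $r$ if and only if
\[
\Theta:=|v(\Mout^0)|+r|v(\Min^0)|-(1+r)\big((1+r)w+\delta z\big)\leq0 .
\]
Since $|v(Z)|\leq z$, the quantity $\Theta$ is non-increasing in $\delta$.

For the first claim it is thus enough to take $\delta=(1+r)/2$. Put $s=1/(1+r)$, $t=1-s$, $v_1=v(X+Z/2)$, $v_2=v(Y+Z/2)$ and $c=w+z/2$. Then
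\[
\frac{\Theta}{(1+r)^2}=s|tv_1+sv_2|+t|sv_1+tv_2|-c .
\]
We have $|v_2|\leq c$. By \eqref{eq:vectors},
\[
|v(X+Z)|^2-|v(Y+Z)|^2=d^2\big(-4h\sin^2\varphi\cos^2\varphi+h\sin^22\varphi\big)=0 .
\]
Hence $|v_1+v_2|\leq|v(Y+Z)|+|v(Y)|\leq2c$. Using the convexity of the square and $s^3+t^3=1-3st$, we get
\begin{align*}
\big(s|tv_1+sv_2|+t|sv_1+tv_2|\big)^2&\leq s|tv_1+sv_2|^2+t|sv_1+tv_2|^2\\
&=st|v_1+v_2|^2+(1-4st)|v_2|^2\leq c^2 .
\end{align*}
So $\Theta\leq0$, and $q_*=r$.

For the second claim, we may assume by monotonicity that $0<\delta<(1+r)/2$. Take \eqref{eq:limit} with $\alpha=1$ and $\beta=0$. Then $w=\zeta^2$, $z=1$ and
\[
v(\Mout^0)=\big(-\delta-(1-r)\zeta^2,\ 2r\zeta\big),\qquad v(\Min^0)=\big(-\delta+(1-r)\zeta^2,\ 2\zeta\big).
\]
This gives
\[
\Theta=2r\Big(\frac{1+r}\delta-2\Big)\zeta^2+O(\zeta^4),
\]
which is positive for small $\zeta>0$.
\end{proof}

\subsection{No pure dephasing ($T_2=2T_1$)}

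\begin{proposition}\label{prop:GAD}
If $\delta=0$, then
\begin{equation}\label{eq:GAD}
q_*=\min\ \frac{2r\alpha^2+2\beta^2+(1+r)\zeta^2-\mu\zeta\sqrt{(1-r)^2\zeta^2+4(r\alpha+\beta)^2}}{2\alpha^2+2r\beta^2+(1+r)\zeta^2+\mu\zeta\sqrt{(1-r)^2\zeta^2+4(\alpha+r\beta)^2}},
\end{equation}
where the minimum is over $\alpha,\beta,\zeta\geq0$, not all zero. Moreover,
\[
\lim_{r\to1}\frac{\log q_*}{\log r}=\sqrt{\frac32},\qquad\lim_{r\to0}\frac{q_*}r=\frac78 .
\]
\end{proposition}

\begin{proof}
The quotient in \eqref{eq:GAD} is the value of \eqref{eq:quot} on \eqref{eq:limit}, so it is at least $q_*$. Conversely, given $x,y,\varphi$, set $\alpha^2=xy$, $\beta^2=(1-x)(1-y)$ and $\zeta=d\cos\varphi$. Then $X$ and $X_0$ have the same trace and determinant, and so do $Y$ and $Y_0$. In particular, $|v(X)|=|v(X_0)|$ and $|v(Y)|=|v(Y_0)|$. Since $1-h^2\geq d^2$,
\[
v(X)\cdot v(Y)=\zeta^2\big(4\alpha\beta\sin^2\varphi-(1-h^2)\cos^2\varphi\big)\leq\zeta^2(4\alpha\beta-\zeta^2)=v(X_0)\cdot v(Y_0).
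\]
Replacing $(X,Y)$ by $(X_0,Y_0)$ therefore does not increase \eqref{eq:quot}. This proves \eqref{eq:GAD}. From now on we normalize $\alpha^2+\beta^2+\zeta^2=1$.

As $\mu\to0$, we have $r=1-2\mu+O(\mu^2)$, and the quotient is uniformly
\[
1-2\mu\big(\alpha^2-\beta^2+\zeta(\alpha+\beta)\big)+O(\mu^2).
\]
The quadratic form in brackets has eigenvalues $0$ and $\pm\sqrt{3/2}$. The largest one has the positive eigenvector $(\sqrt{3/2}+1,\sqrt{3/2}-1,1)$. The first limit follows.

Let $r\to0$. For fixed $\alpha$ and $\zeta>0$, and $\beta=0$, the quotient in \eqref{eq:qstar} divided by $r$ tends to
\begin{equation}\label{eq:low}
\frac{\alpha^2+2\zeta^2}{\lambda_+(X_0)}=t+2(1-t)^2,\qquad t=\frac{\alpha^2}{\lambda_+(X_0)}.
\end{equation}
Here we used $\det X_0=\alpha^4$. The parameter $t$ covers $[0,1)$, and the minimum is $7/8$, at $t=3/4$.

For the lower bound, take minimizers along a sequence $r\to0$, and unit eigenvectors $g$ for $\lambda_-(rX_0+Y_0)$. Pass to a convergent subsequence. Since $q_*\leq r$, the limit satisfies $\langle g|Y_0|g\rangle=0$, and so $\beta=0$. The lower limit of $q_*/r$ along the subsequence is at least
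\[
\frac{\langle g|X_0|g\rangle+\lambda_+(Y_0)}{\lambda_+(X_0)} .
\]
If $\zeta>0$, then $g$ is parallel to $(1,0)$ and this is \eqref{eq:low}. If $\zeta=0$, it equals $1$.
\end{proof}

\section{Stabilization by a constant Hamiltonian}\label{sec:static}

We now return to static control, the setting of \cite{Chi26}. We use \cite[Theorem~1]{SW}: an equilibrium of a time-independent GKSL equation is globally asymptotically stable if and only if it is the only equilibrium. The next lemma is a form of the standard secular approximation.

\begin{lem}\label{lem:secular}
Suppose that the Markov chain of a basis $\Psi$ is irreducible, with stationary law $p$. Let $H=\Omega\sum_jj\pur{\psi_j}$. For large $\Omega$, equation \eqref{eq:GKSL} has a globally asymptotically stable equilibrium, which tends to $\sum_jp_j\pur{\psi_j}$ as $\Omega\to\infty$.
\end{lem}

\begin{proof}
Let $A_\Omega$ be a bounded family of Hermitian matrices with $i[H,A_\Omega]=\D(A_\Omega)$. Any limit point $A$ as $\Omega\to\infty$ is diagonal in $\Psi$, and $\D(A)$ has zero diagonal. By \eqref{eq:chain}, $A$ is a multiple of $\sum_jp_j\pur{\psi_j}$. This gives the convergence of the equilibria. It also shows that, for large $\Omega$, no traceless $A_\Omega$ has norm one. The equilibrium is therefore unique.
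\end{proof}

\begin{theorem}\label{thm:static}
Assume (D), and let $\psi_*\in\C^N$ be a unit vector. Let $f_{\rm st}$ be the supremum of $\langle\psi_*|\tr_A\brho_\infty|\psi_*\rangle$ over all constant Hamiltonians on $\C^2\otimes\C^N$ that have a globally asymptotically stable equilibrium $\brho_\infty$. Then $f_N(r)\leq f_{\rm st}\leq f_N(q_*)$. Moreover:
\begin{itemize}
\item[(a)] if $T_2\leq\frac43T_1$, then $f_{\rm st}=f_N(r)$, so time-dependent control does not improve the fidelity;
\item[(b)] if $T_2>2(\sqrt3-1)T_1$, then $f_{\rm st}>f_N(r)$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:inv}. For the lower bounds, we may take $\psi_*=|1\rangle$. Choose real numbers $\theta_1,\ldots,\theta_N$ and $\zeta_1,\ldots,\zeta_{N-1}$. Let $\chi_j^\pm$ be orthonormal eigenvectors of $\cos\theta_j\,\sigma_3-\sin\theta_j\,\sigma_1$, and put
\[
G_j=\sigma_++\tfrac12\zeta_j\sigma_3,\qquad A=\sum_{j<N}\big(G_j\otimes|j+1\rangle\langle j|-G_j^\dagger\otimes|j\rangle\langle j+1|\big).
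\]
Consider the orthonormal basis $e^{\epsilon A}(\chi_j^\pm\otimes|j\rangle)$.

At $\epsilon=0$ its Markov chain splits into $N$ irreducible chains with two states each. By the Bloch equations, the stationary state $\gamma_j$ of the $j$-th one has Bloch vector
\begin{equation}\label{eq:bloch}
\big(\tr\gamma_j\sigma_i\big)_{i=1,2,3}=\frac{\mu\cos\theta_j}{\cos^2\theta_j+\kappa\sin^2\theta_j}\,(-\sin\theta_j,0,\cos\theta_j),\qquad\kappa=\frac{T_1}{T_2}.
\end{equation}
Since $e^{-\epsilon A}L_ke^{\epsilon A}=L_k+\epsilon[L_k,A]+O(\epsilon^2)$, the rates between non-adjacent levels are $O(\epsilon^4)$. Up to $O(\epsilon^3)$, the total rate from a state of level $j$ to level $j+1$ is $\epsilon^2$ times the expectation of $E_j^{\rm out}$ in that state. The rate back is given in the same way by $E_j^{\rm in}$, where
\begin{align*}
E_j^{\rm out}&=\sum_k[\ell_k,G_j]^\dagger[\ell_k,G_j]=r(\id+\zeta_j\sigma_1+\zeta_j^2\Pi_0)+(\zeta_j^2+\delta)\Pi_1,\\
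E_j^{\rm in}&=\sum_k[\ell_k,G_j^\dagger]^\dagger[\ell_k,G_j^\dagger]=\id-\zeta_j\sigma_1+\zeta_j^2\Pi_1+(r\zeta_j^2+\delta)\Pi_0 .
\end{align*}
These matrices are positive definite, so the chain is irreducible for small $\epsilon>0$. In its stationary law, the net flux between the first $j$ levels and the others vanishes. As $\epsilon\to0$, the stationary law therefore tends to $\sum_j\pi_j\gamma_j\otimes\pur j$, with
\begin{equation}\label{eq:static}
\frac{\pi_{j+1}}{\pi_j}=\frac{\tr\gamma_jE_j^{\rm out}}{\tr\gamma_{j+1}E_j^{\rm in}} .
\end{equation}
By Lemma~\ref{lem:secular}, $f_{\rm st}\geq\pi_1$.

If all $\theta_j$ and $\zeta_j$ vanish, every ratio \eqref{eq:static} equals $r$. Hence $f_{\rm st}\geq f_N(r)$, and (a) follows from Theorem~\ref{thm:threshold}.

For small parameters, up to terms of fourth order,
\[
\frac1r\tr\gamma_jE_j^{\rm out}-\tr\gamma_{j+1}E_j^{\rm in}=\mu\Big(2\zeta_j^2-\zeta_j(\theta_j+\theta_{j+1})+\frac{\delta\kappa}2\Big(\frac{\theta_j^2}r+\theta_{j+1}^2\Big)\Big).
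\]
Take $\theta_j=r^{N-j}\theta$ and $\zeta_j=(1+r)\theta_{j+1}/4$. Since $\delta=(1+r)(2\kappa-1)$, the right-hand side becomes
\[
\tfrac18\,\mu(1+r)^2\,\theta_{j+1}^2\,(8\kappa^2-4\kappa-1).
\]
It is negative when $\kappa<(1+\sqrt3)/4$, which is the hypothesis of (b). For small $\theta>0$, all the ratios \eqref{eq:static} are then less than $r$, and $\pi_1>f_N(r)$.
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{A Bell state.}
Let {\bf S} consist of two qubits ($N=4$), let the target be a Bell state, and take $r=1/2$ and $T_2=2T_1$. Algorithmic cooling with complete resets reaches the fidelity $f_4(1/2)=8/15\approx0.533$.

In the construction of Section~\ref{sec:static}, choose $\theta_j=\pi/4$ and $\zeta_j=1/3$ for all $j$. The Bloch vector \eqref{eq:bloch} is $(-2/9,0,2/9)$, and
\[
\tr\gamma_jE_j^{\rm out}=\frac{175}{324},\qquad\tr\gamma_{j+1}E_j^{\rm in}=\frac{373}{324}.
\]
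Constant Hamiltonians thus approach the fidelity $f_4(175/373)\approx0.558$. The choice $(\alpha,\beta,\zeta)=(20,2,9)$ in \eqref{eq:GAD} gives $q_*<0.434$, so time-dependent control reaches a fidelity above $0.586$.

\paragraph{Polarizing one qubit of a register.}
Let {\bf S} consist of $k$ qubits, so that $N=2^k$. By Theorem~\ref{thm:main}, the largest attainable polarization of one of them is
\[
\frac{1-q_*^{N/2}}{1+q_*^{N/2}} .
\]
Fix $k$ and let $\mu\to0$. If $T_2\leq\frac43T_1$, this is asymptotic to $2^{k-1}\mu$, the value known from algorithmic cooling \cite{RM,RBL}. If $T_2=2T_1$, it is asymptotic to $\sqrt{3/2}\;2^{k-1}\mu$.

\section{Conclusions}

For a noiseless system and an ancilla qubit obeying the Bloch equations, a single number $q_*$ determines the states that arbitrary open-loop control can attain, in every dimension. It coincides with the Boltzmann factor of the ancilla exactly when $T_2\leq\frac43T_1$. In that regime, constant Hamiltonians already approach the optimal fidelity.

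For $T_2>\frac43T_1$ we have only bounds on the best \emph{static} fidelity, and we do not claim that the constant $2(\sqrt3-1)$ in Theorem~\ref{thm:static} is sharp. Noise that is not symmetric under rotations about an axis, and ancillas with more than two levels, are not covered by Lemma~\ref{lem:CS} and remain open.

\end{document}
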